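# A Nearly Optimal Gradient-Only Algorithm for Goldstein Stationary Points in Moderate Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the search for a Goldstein $(\delta,\epsilon)$-stationary point of an $L$-Lipschitz, possibly nonconvex function on $R^n$ whose initial value exceeds its infimum by at most $\Delta$. Put $\kappa=L/\epsilon$ and $M=\Delta/(\delta\epsilon)$, and let $n\le\kappa^2$. We give a randomized algorithm that needs $O((M+1)\sqrt n\,\kappa\log 2\kappa)$ gradients on average. It uses no function values and stores a constant number of vectors. The previous estimates were $Mn\kappa$ and $M\kappa^2$, up to logarithms. If, in addition, $M\ge C$ and $n\ge C\log^3M$ for an absolute constant $C$, then every randomized algorithm that sees only gradients needs $\Omega(M\sqrt n\,\kappa/\log^{5/2}(Mn))$ of them. In this range, the gradient-only complexity of the problem is therefore determined up to logarithmic factors.

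**Key Words.** Nonsmooth optimization, nonconvex optimization, adaptive algorithms, Goldstein subdifferential, oracle complexity.

## 1. Introduction

Uryas'ev (Ref. 1) looked for nonsmooth optimization methods that are faster than the subgradient method but solve no auxiliary problems. He coupled two gradient processes, one for the point and one for a matrix that determines the direction of motion. His proofs bound the norm of this matrix, which accumulates subgradients. The bound contains the sum of the squared gains, so it stays finite only for decaying gains. He treated convex functions and suggested that the approach also applies to nonconvex ones.

For a general Lipschitz function, the usual goal is a stationary point in the sense of Goldstein (Ref. 2). In the notation of the abstract, Zhang et al. (Ref. 3) reached such a point in $\tilde O(M\kappa^2)$ oracle calls, where the tilde hides logarithms. Davis et al. (Ref. 4) obtained this estimate with the standard oracle. Cutkosky, Mehta, and Orabona (Ref. 5) obtained it from stochastic gradients alone. Davis et al. also asked whether one can do better in low dimension. Using function values and the center-of-gravity method, they proved the estimate $\tilde O(Mn\kappa)$ (Ref. 4, Theorem 3.2). Recent work on the oracle complexity of the problem includes Refs. 6–7. The second of these shows that no deterministic local algorithm has polynomial complexity.

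We prove two results for $n\le\kappa^2$. Theorem 3.1 shows that a one-column form of Uryas'ev's process, with suitable random steps and gains, needs $\tilde O((M+1)\sqrt n\,\kappa)$ gradients on average. Each iteration costs $O(n)$ arithmetic operations. The reason is that, under our gain rule, the sum of squared gains disappears from the norm bound. Theorem 5.1 shows that the estimate is optimal up to logarithms, jointly in $M$, $n$, and $\kappa$, when $M\ge C$ and $n\ge C\log^3M$. This lower bound allows unlimited memory and computation, but it does not cover algorithms that also receive function values.

Several ingredients come from earlier work. Random step lengths replace convexity in Refs. 3 and 5, and exponential ones are used in Ref. 8. Our gain rule is modeled on velocity-jump samplers that preserve a Gibbs measure (Refs. 9–10). The passage from an exponential average to an energy estimate follows Jarzynski (Ref. 11). Chains of hidden directions and rarely informative oracles appear in the lower bounds of Refs. 12–13. Those chains use new dimensions for each link, and the rare information comes from a stochastic oracle. Here the same variables must serve many times, and the rare information must come from the exact gradient of one function.

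## 2. Idea of the Approach

Let $f:R^n\to R$ be $L$-Lipschitz, with $f(x_{\rm init})-\inf f\le\Delta$. Denote its Clarke subdifferential by $\partial f$. A point $z$ is *$(\delta,\epsilon)$-stationary* if the set

$$\operatorname{conv}\bigcup_{\|x-z\|\le\delta}\partial f(x)$$

contains a vector of norm at most $\epsilon$.

An *oracle* for $f$ is a Borel map $g$ such that $g(x)\in\partial f(x)$ everywhere and $g(x)=\nabla f(x)$ almost everywhere. A *gradient-only algorithm* knows $n,L,\Delta,\delta,\epsilon,x_{\rm init}$. It chooses its queries and its output as measurable functions of a random seed and the previous answers. Arithmetic is exact, and Gaussian and exponential variables may be sampled.

Algorithm (6) of Ref. 1 has the form

$$x^{s+1}=x^s-\rho_sH^s\xi^s,\qquad H^{s+1}=H^s+\lambda_sg(x^{s+1})\,\xi^{sT},$$

where $\xi^s$ is the normalized gradient and $\lambda_s=\rho_s$. Let us replace $\xi^s$ by a fixed unit vector $\xi$ and leave the gain free. Then only the column $p^s=H^s\xi$ matters:

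$$x^{s+1}=x^s-\rho_sp^s,\qquad p^{s+1}=p^s+\lambda_sg(x^{s+1}).\tag{1}$$

If the gains are positive, then

$$(p^T-p^0)\Big/\sum_{s<T}\lambda_s\tag{2}$$

is a convex combination of subgradients. A bound on $\|p^T\|$ therefore certifies stationarity, provided that the trajectory is short.

Take gains of order $1/L$. As long as $f$ does not decrease much, the argument of Lemma 3.1 in Ref. 1 gives $\|p^T\|^2=O(T)$, and (2) has norm $O(L/\sqrt T)$. We choose $\rho_s$ and $\lambda_s$ at random, so that (1) almost preserves a measure with density $\exp(-\beta f(x)-\|p\|^2/2)$. The growth of $\|p\|^2$ is then limited by a ratio of volumes in $R^{2n}$, and $O(T)$ is replaced by $O(n\log T)$. The norm of (2) becomes $\tilde O(L\sqrt n/T)$.

## 3. Convergence for Lipschitz Functions

Assume that $n\le\kappa^2$. Let $T$ be the smallest integer $T\ge2$ with $T\ge256\,\kappa\sqrt n\log T$, and put

$$Q=4n\log T,\qquad P=\sqrt{32Q},\qquad a=(8\log T)^{-1/2},\qquad h=\frac{\delta}{2PT}.$$

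Then $T>1000$, $T=O(\sqrt n\,\kappa\log2\kappa)$, and

$$a\le1/2,\qquad T\ge2P^2,\qquad 8P\kappa/a\le T\le9P\kappa/a.\tag{3}$$

Denote $G(x)=(a/L)g(x)$, so that $\|G\|\le a$.

**Algorithm 3.1.**

Step 1. Set $z=x_{\rm init}$.

Step 2. Perform one round, as follows.

(i) Draw independently $x^0\sim N(z,h^2I)$ and $p^0\sim N(0,I)$. Let $\eta_i,\theta_i$, $0\le i<T$, be fresh independent exponential variables with mean 1, generated when needed. Set $V_0=\|p^0\|^2/2$ and $i=0$.

(ii) If $i=T$ or $V_i>P^2/2$, set $\tau=i$ and go to Step 3.

(iii) Compute $G^i=G(x^i)$. If $\langle G^i,p^i\rangle<-1$, set $\bar p^i=p^i-\langle G^i,p^i\rangle G^i/\|G^i\|^2$. Otherwise, set $\bar p^i=p^i$.

(iv) Let $\mu_i$ be the positive root of

$$\tfrac12\|\bar p^i+\mu G^i\|^2+\mu=\tfrac12\|\bar p^i\|^2+\eta_i.\tag{4}$$

Set $p^{i+1}=\bar p^i+\mu_iG^i$ and $V_{i+1}=V_i+\eta_i-\mu_i$.

(v) Set $x^{i+1}=x^i-h\theta_ip^{i+1}$, increase $i$ by one, and return to (ii).

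Step 3. If $V_\tau\le P^2/2$, $\sum_{i<T}\eta_i\ge T/2$, and $\sum_{i<T}\theta_i\le2T$, output $x^0$ and stop.

Step 4. Set $z=x^\tau$ and return to Step 2.

Both (iii) and (iv) add a nonnegative multiple of the subgradient to $p$, so this is a process of type (1).

**Theorem 3.1.** Let $f:R^n\to R$ be $L$-Lipschitz, let $f(x_{\rm init})-\inf f\le\Delta$, and let $n\le\kappa^2$. For every oracle, Algorithm 3.1 stops almost surely, and its output is $(\delta,\epsilon)$-stationary. The expected number of oracle calls is at most

$$(288M+2)\,T=O\big((M+1)\sqrt n\,\kappa\log2\kappa\big).$$

The proof uses three lemmas. Denote

$$\beta=\frac a{hL},\qquad U=\beta f,\qquad \pi(x,p)=e^{-U(x)-\|p\|^2/2},\qquad c(x,p)=1+\langle G(x),p\rangle .$$

The function $\pi$ need not be integrable. We write $c_+$ and $c_-$ for the positive and negative parts of $c$. Let $d_i=(\|p^i\|^2-\|\bar p^i\|^2)/2$. By (4),

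$$V_i=\|p^i\|^2/2+\sum_{l<i}d_l.\tag{5}$$

**Lemma 3.1.** Fix $x$. Let $p^+$ and $d$ result from applying (iii)–(iv) to $(x,p)$. For every Borel function $\phi\ge0$,

$$\int e^{-\|p\|^2/2}\,E\big[e^{d/2}\phi(p^+)\big]\,dp\le(1+1/T)\int e^{-\|p\|^2/2}\,c_+(x,p)\,\phi(p)\,dp .$$

**Proof.** Put $\gamma=\|G(x)\|$. If $\gamma=0$, then $p^+=p$, $d=0$, and $c=1$, and the claim is clear. Otherwise only the coordinate $\sigma=\langle G(x),p\rangle/\gamma$ changes, so it suffices to work in dimension one.

The function $J(\sigma)=\sigma^2/2+\sigma/\gamma$ increases on $[-1/\gamma,\infty)$. After (iii), the coordinate $\bar\sigma$ lies in this interval. Equation (4) says that $J(\sigma^+)=J(\bar\sigma)+\eta$. Hence $\sigma^+$ has the density

$$\gamma^{-1}(1+\gamma s)\,e^{J(\bar\sigma)-J(s)},\qquad s>\bar\sigma .$$

The starting values $\sigma\ge-1/\gamma$ have $\bar\sigma=\sigma$ and $d=0$. Their contribution to the density at $s>-1/\gamma$ is

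$$\gamma^{-1}(1+\gamma s)\,e^{-J(s)}\int_{-1/\gamma}^se^{\sigma/\gamma}\,d\sigma\le(1+\gamma s)\,e^{-s^2/2}.$$

The starting values $\sigma<-1/\gamma$ have $\bar\sigma=0$ and $d=\sigma^2/2$. They contribute only at $s>0$, and at most

$$\gamma^{-1}(1+\gamma s)\,e^{-s^2/2}\int_{1/\gamma}^\infty e^{-\sigma^2/4}\,d\sigma\le2e^{-1/(4\gamma^2)}(1+\gamma s)\,e^{-s^2/2}.$$

Finally, $2e^{-1/(4\gamma^2)}\le2e^{-1/(4a^2)}=2/T^2\le1/T$. □

**Lemma 3.2.** Let $\theta$ be exponential with mean 1, and let $b=\int_0^\theta c_-(x-htp,p)\,dt$. For every Borel function $\phi\ge0$,

$$\iint\pi\,c_+\,E\big[e^{-b}\phi(x-h\theta p,p)\big]\,dx\,dp\le\iint\pi\,\phi\,dx\,dp .$$

**Proof.** Substitute $y=x-h\theta p$, and write $c(t)=c(y+htp,p)$. By Fubini's theorem, for almost every $(y,p)$ we have $g=\nabla f$ at almost every point of the line $y+htp$. For such $(y,p)$ and all $\theta\ge0$,

$$\theta+U(y+h\theta p)=U(y)+\int_0^\theta c(t)\,dt .$$

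Since $c+c_-=c_+$, the left side of the claimed inequality equals

$$\iint\pi(y,p)\,\phi(y,p)\left[\int_0^\infty c_+(\theta)\exp\Big(-\int_0^\theta c_+(t)\,dt\Big)d\theta\right]dy\,dp .$$

The bracket is at most 1. □

The next lemma takes the place of Uryas'ev's norm bound.

**Lemma 3.3.** For a round started at any point $z$,

$$E\big[U(x^\tau)-U(z)+V_\tau/4\big]\le Q .$$

**Proof.** For the analysis, continue (iii)–(v) up to $i=T$ even when $\tau<T$. Let $b_i$ be the quantity $b$ of Lemma 3.2 for the move from $x^i$ to $x^{i+1}$. Let $q_0$ be the density of $(x^0,p^0)$, and put

$$Y_i=\frac{\pi(x^0,p^0)}{q_0(x^0,p^0)}\exp\sum_{l<i}(d_l/2-b_l).$$

Lemmas 3.1 and 3.2 give, by induction on $i$,

$$E\big[Y_i\,\phi(x^i,p^i)\big]\le(1+1/T)^i\iint\pi\phi\,dx\,dp\qquad\text{for all Borel }\phi\ge0 .$$

Take $\phi=q_1/\pi$, where $q_1$ is the density of $N(z,\delta^2I)\otimes N(0,2I)$. Summing over $i=0,\dots,T$, we find that $\Xi=Y_\tau\phi(x^\tau,p^\tau)$ has mean at most $e(T+1)$. By Jensen's inequality,

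$$E\log\Xi\le1+\log(T+1).\tag{6}$$

Using (5), we have

$$\log\Xi=U(x^\tau)-U(x^0)+\frac{V_\tau}2-\sum_{i<\tau}b_i-n\log\frac{\sqrt2\,\delta}h-\frac{\|x^\tau-z\|^2}{2\delta^2}+\frac{\|x^0-z\|^2}{2h^2}.\tag{7}$$

All terms are integrable, since $0\le V_i\le V_0+\sum_l\eta_l$. We estimate them in turn.

For a function $\varphi\ge0$ and an exponential $\theta$ with mean 1, one has $E\int_0^\theta\varphi(t)\,dt=E\varphi(\theta)$. The event $\{i<\tau\}$ and the vectors $x^i,p^{i+1}$ are determined before $\theta_i$ is used. Therefore,

$$E\sum_{i<\tau}b_i=E\sum_{i=1}^\tau c_-(x^i,p^i).$$

The inequality $y-1\le y^2/4$ gives $c_-\le\langle G,p\rangle^2/4$. If $i<\tau$ and $c_-(x^i,p^i)>0$, then the projection in (iii) takes place, and so $c_-(x^i,p^i)\le a^2d_i/2$. Also, $c_-(x^\tau,p^\tau)\le a^2\|p^\tau\|^2/4$. By (5),

$$E\sum_{i<\tau}b_i\le(a^2/2)\,EV_\tau\le EV_\tau/4 .$$

For $i<\tau$, we have $\|p^{i+1}\|^2\le P^2+2\eta_i$. Minkowski's inequality yields

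$$\big(E\|x^\tau-z\|^2\big)^{1/2}\le h\sqrt n+hT\sqrt{2(P^2+2)}\le2hPT=\delta .$$

The last term of (7) has mean $n/2$, while $E\,U(x^0)-U(z)\le a\sqrt n\le n/2$. Inserting these estimates in (6), we obtain

$$E\big[U(x^\tau)-U(z)+V_\tau/4\big]\le3/2+\log(T+1)+n\log(2\sqrt2\,PT)\le4n\log T .\qquad\square$$

**Proof of Theorem 3.1.** Suppose that the test in Step 3 succeeds. Then $\tau=T$, and (5) gives $\|p^i\|\le P$ for all $i\le T$. Hence $\|x^i-x^0\|\le2hPT=\delta$. Moreover, $p^T-p^0=\sum_{i<T}\lambda_iG^i$ with $\lambda_i\ge\mu_i$, and

$$\sum_{i<T}\mu_i=\sum_{i<T}\eta_i-V_T+V_0\ge T/2-P^2/2\ge T/4 .$$

Thus a convex combination of the vectors $g(x^i)$ has norm at most $8PL/(aT)$. By (3), this is at most $\epsilon$, so $x^0$ is $(\delta,\epsilon)$-stationary.

Let $\omega$ be the probability that a round started at $z$ succeeds. By Chebyshev's inequality, the probability that one of the two sum conditions in Step 3 fails is at most $5/T\le1/4$. Hence $V_\tau>P^2/2=16Q$ with probability at least $3/4-\omega$. Lemma 3.3 gives

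$$E\,U(x^\tau)-U(z)\le Q-4Q(3/4-\omega)=-2Q+4Q\omega .$$

Sum this inequality over the executed rounds among the first $s$, and take expectations. The left sides telescope to at least $-\beta\Delta$. The expected sum of the probabilities $\omega$ is at most 1, because at most one round succeeds. Letting $s\to\infty$, we see that the expected number of rounds is at most $2+\beta\Delta/(2Q)$. By (3),

$$\beta=\frac{2aPT}{\delta L}\le\frac{18P^2}{\delta\epsilon}=\frac{576\,Q}{\delta\epsilon}.$$

Each round makes at most $T$ calls, and the estimate follows. □

## 4. Functions with a Hidden Ascent Path

To prepare the lower bound, we construct a function of $(m+1)k$ variables whose maximization requires solving $2^m$ subproblems in succession. Fix integers $m,k\ge1$, and put

$$K=20000\,m,\qquad\varrho=\frac1{20K},\qquad\Sigma=\{\pm k^{-1/2}\}^k .$$

The variables form blocks $y^0,\dots,y^m\in R^k$. Denote

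$$\nu(y)=(1+\|y\|^2)^{1/2},\qquad r_j=\sum_{b=0}^j\nu(y^b),\qquad\alpha_j=7/2+8j/K\le4 .$$

Both $\nu$ and $\nabla\nu$ are 1-Lipschitz. We define functions of level $j=0,\dots,m$, depending on $y^0,\dots,y^j$, together with thresholds $D_j$.

*Level 0.* For $v\in\Sigma$, let

$$\Gamma_v(y)=\max_\lambda\ \min_{1\le i\le k}\,(kv_iy_i-\lambda_i),$$

where $\lambda$ ranges over the vectors with zero sum whose entries are integer multiples of $1/100$. Then

$$\langle v,y\rangle-1/100\le\Gamma_v(y)\le\langle v,y\rangle,\qquad\Gamma_v(y+sv)=\Gamma_v(y)+s .\tag{8}$$

Indeed, the mean of the numbers $kv_iy_i-\lambda_i$ is $\langle v,y\rangle$, which gives the upper bound. For the lower bound, round the numbers $kv_iy_i-\langle v,y\rangle$ up or down so that their sum remains zero. The last identity holds because $kv_i^2=1$. Locally, only finitely many $\lambda$ matter, and each affine piece of $\Gamma_v$ has as its gradient a coordinate vector multiplied by $\pm\sqrt k$.

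A function of level 0, called a *leaf*, is

$$u=2\Gamma_v(y^0)-\nu(y^0).$$

We put $D_0=0$.

*Level $j\ge1$.* Take two functions $u',u''$ of level $j-1$, on the same variables, and a *key* $v\in\Sigma$. Write $w=y^j$, $r=r_{j-1}$, $D=D_{j-1}$, and put

$$W=(1+2/K)D+5,\qquad D_j=D+W+8j+5,$$

$$t=K\big(2\langle v,w\rangle-\nu(w)\big)-8r,\qquad\rho=\alpha_{j-1}(r-2j-1)_+,$$

$$A=u'-3\nu(w)-8r/K,\qquad B=D+2+t/K,\qquad Z=u''+W+8j+5 .$$

The new function is

$$u=\begin{cases}\max\{\min\{A,B\},\,t\},&t\le W,\\ 2W-t,&W<t<W+\rho,\\ \min\{t-2\rho,\,Z\},&t\ge W+\rho .\end{cases}\tag{9}$$

Since $\langle v,w\rangle+\nu(w)\ge0$, we have

$$B-A\ge D+2-u'.\tag{10}$$

Thus the piece $B$, which reveals the key, appears only after $u'$ has been raised above its threshold. The dip of depth $\rho$ in (9) drives the old variables back toward the origin. They are then used again for $u''$.

**Lemma 4.1.** Every function $u$ of level $j\le m$ is well defined and has the following properties.

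(i) We have $u\ge-\alpha_jr_j$ and $D_j\le27\cdot2^j$.

(ii) For $j\ge1$, on the set $W-1\le t\le W+\rho+1$, the function $u$ equals $S=t-2\min\{(t-W)_+,\rho\}$.

(iii) For $j\ge1$, we have $u\le\max\{W,Z\}$. If $u>D_j+1$, then $t>W+\rho+1$ and $u''>D+1$.

(iv) The function $u$ is $(2\sqrt k+5K)$-Lipschitz. If $\|y-z\|\le\varrho$, then $|u(y)-u(z)|<1/2$. The same bound holds for $t$, $t-\rho$, and $r$.

**Proof.** We use induction. At level 0, (i) follows from (8). Let $j\ge1$. If $t\ge W-1$, then

$$t-B\ge(1-1/K)(W-1)-D-2>0 .$$

By (i) for $u''$, we also have $Z\ge W-\rho+1$. These two inequalities prove (ii). In particular, (9) is consistent and continuous.

The functions $A$, $B$, and $Z$ are at least $-\alpha_jr_j$. For $t\ge W$, we have $S\ge W-\rho\ge-\alpha_jr_j$. This proves the first part of (i). The recursion $D_j=(2+2/K)D_{j-1}+8j+10$ gives $D_j\le26(1+1/K)^j2^j$, which proves the second part.

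If $t\le W$, then $B<W$. Hence $u\le W$ whenever $t\le W+\rho$. Elsewhere, $u=\min\{t-2\rho,Z\}$. This proves (iii).

The functions $t$, $t-\rho$, $S$, $B$, and $r$ are $4K$-Lipschitz, and $A-u'$ is 4-Lipschitz. So the Lipschitz constant of $u$ exceeds the larger of $4K$ and that of the leaves by at most $4m$. Now replace every $\Gamma_v$ by $\langle v,\cdot\rangle$. The preceding arguments still apply and give a $5K$-Lipschitz function. By (8) and (9), it differs from $u$ by at most $1/50$. Since $5K\varrho+1/25<1/2$, (iv) follows. □

We write $\partial_e$ for the derivative along a vector $e$, and $|e|=\sum_b\|e^b\|$ for the sum of the norms of its blocks. The next lemma gives one ascent direction that is valid in a whole ball.

**Lemma 4.2.** Let $u$ have level $j\le m$, and let $z$ be any point. There is a vector $e$ with $|e|\le1+40j/K\le2$ such that, almost everywhere in the ball of radius $\varrho$ about $z$,

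$$\partial_e(u-r_j/50)\ge\gamma_j:=1/100-100j/K\ge1/200 .$$

If $u(z)>D_j+1$, then $e$ can be chosen so that also $\partial_eu\ge1$ almost everywhere in this ball.

**Proof.** At level 0, take $e=v$ and use (8). Let $j\ge1$, and let $e',e''$ be the directions for $u',u''$ at the corresponding part of $z$. We write a direction as a pair consisting of its old blocks and its last block.

Almost everywhere, the derivative of a maximum or minimum of finitely many Lipschitz functions is the derivative of one of them. Also, $\partial_{(0,v)}t\ge K$. In each case below, Lemma 4.1(ii) and (iv) show that the stated formula for $u$ holds in the whole ball.

*Case 1: $t(z)\le W-1/2$ and $u'(z)\le D+1$.* By (10), $u=\max\{A,t\}$. Take $e=(e',20v/K)$. Then $\partial_et\ge20-16=4$, and

$$\partial_e(A-r_j/50)\ge\gamma_{j-1}-80/K-16/K\ge\gamma_j .$$

*Case 2: $t(z)\le W-1/2$ and $u'(z)>D+1$.* Here $u=\max\{\min\{A,B\},t\}$ and $\partial_{e'}u'\ge1$. Take $e=(e'/4,v/20)$, so that $|e|\le1$. Then

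$$\partial_eA\ge1/10-4/K,\qquad\partial_eB\ge1/20-4/K,\qquad\partial_et\ge K/20-4 .$$

Thus $\partial_e(u-r_j/50)\ge1/25-1/50\ge\gamma_j$.

*Case 3: $W-1/2<t(z)<W+\rho(z)+1/2$ and $r(z)\le2j+1/2$.* Here $\rho=0$ and $u=t$. Take $e=(0,v)$.

*Case 4: $W-1/2<t(z)<W+\rho(z)+1/2$ and $r(z)>2j+1/2$.* Here $u=S$. Some old block satisfies $\nu(z^b)>2$. Let $\hat e$ equal $-z^b/\|z^b\|$ in this block and zero in the other old blocks. Then $-1\le\partial_{\hat e}r(z)\le-\sqrt3/2$. Take $e=(\hat e,sv)$, with $s$ chosen so that $\partial_et(z)=0$. We have $|s|\le8/K$. Since $\nabla\nu$ is 1-Lipschitz, throughout the ball

$$|\partial_et|\le16\varrho\le1/K,\qquad\partial_er\le-4/5,\qquad\partial_er_j\le-3/4 .$$

In particular, $\partial_e\rho\le0$. The pieces of $S$ are $t$, $2W-t$, and $t-2\rho$, so $\partial_eS\ge-1/K$. Hence $\partial_e(u-r_j/50)\ge3/200-1/K\ge\gamma_j$.

*Case 5: $t(z)\ge W+\rho(z)+1/2$.* Here $u=\min\{t-2\rho,Z\}$. Take $e=(e'',40v/K)$. Then

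$$\partial_e(t-2\rho)\ge40-32=8,\qquad\partial_eZ=\partial_{e''}u'',\qquad\partial_e(Z-r_j/50)\ge\gamma_{j-1}-1/K .$$

This proves the first assertion. If $u(z)>D_j+1$, then Lemma 4.1(iii) places $z$ in Case 5 with $u''(z)>D+1$. The second assertion follows by induction. □

A function $u$ of level $m$ is described by a binary tree with a vector from $\Sigma$ at each vertex. Order these vectors recursively: first those of $u'$, then the key, then those of $u''$. Number the leaves $1,\dots,2^m$ in this order. Define

$$\Phi=r_m/50-\min\{u,\,D_m+1\}.$$

By Lemma 4.1(i),

$$\Phi(0)-\inf\Phi\le5(m+1)+D_m+1\le33\cdot2^m.\tag{11}$$

Locally, $\Phi$ is a continuous selection of finitely many smooth pieces. Hence every limit of gradients of $\Phi$ at a point is the gradient of a piece active there. Let $g_\Phi(y)$ be the lexicographically smallest such limit. The active pieces have equal gradients almost everywhere, so $g_\Phi$ is an oracle. Its value at $y$ depends only on $\Phi$ near $y$.

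**Lemma 4.3.** Let the vectors of the tree be independent and uniform in $\Sigma$. Put

$$\Lambda=2^m(2k+4),\qquad J=\lfloor k/(64\log\Lambda)\rfloor,$$

and assume that $J\ge1$. A randomized algorithm that makes fewer than $2^mJ$ calls to $g_\Phi$ outputs a point with $u>D_m$ with probability at most $2^m(m+1)e^{-k/64}$.

**Proof.** Associate with leaf $l$ its own vector and the keys of those ancestors for which $l$ lies in the first subtree. There are at most $m+1$ such vectors, and none precedes leaf $l$ in the order. Call a point $y$ *$l$-blind* if

$$\langle v,y^b\rangle\le\nu(y^b)/4$$

for each associated vector $v$, where $b$ is the level of $v$.

We claim that $u(y)\le D_m$ at an $l$-blind point, and that near $y$ the function $u$ is given by a fixed formula involving no vector after leaf $l$. We prove this by induction along the path from the leaf to the root. At the leaf, (8) gives $u\le-\nu(y^0)/2<D_0$. If $l$ lies in the first subtree, then

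$$t\le-K\nu(w)/2-8r<A\le B-2,$$

by Lemma 4.1(i), inequality (10), and $u'\le D$. Also $t<W$. Hence $u=A$ near $y$, and $A(y)\le D$. If $l$ lies in the second subtree, then the key and all vectors of $u'$ precede it. In this case $u\le\max\{W,Z\}\le D_j$. The claim is proved.

Suppose that the vectors before leaf $l$ are fixed. Then the answer at a given $l$-blind point belongs to a fixed set of at most $\Lambda$ vectors. Indeed, a piece that originates in a leaf has at most $2k$ possible gradients, whatever the vector of that leaf may be. An inner vertex with a fixed key contributes at most four pieces, namely $B$, $t$, $2W-t$, and $t-2\alpha_{j-1}(r-2j-1)$. The terms added on the way to the root do not depend on any vector.

Fix the seed of the algorithm. Count the output as a query, and add dummy queries so that there are $2^m$ consecutive groups of $J$ queries. Let $\mathcal B_l$ be the following event: for every $l'<l$, all queries of group $l'$ are $l'$-blind, but some query of group $l$ is not $l$-blind.

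Condition on the vectors before leaf $l$. By the claim, the queries and answers of the earlier groups are the same for all outcomes in $\mathcal B_l$. Therefore, the first query of group $l$ that is not $l$-blind belongs to a fixed set of at most $\Lambda^J$ points. For a fixed $y\in R^k$ and a uniform $v\in\Sigma$, Hoeffding's inequality gives

$$\Pr\{\langle v,y\rangle>\nu(y)/4\}\le e^{-k/32}.$$

Hence

$$\Pr(\mathcal B_l)\le\Lambda^J(m+1)e^{-k/32}\le(m+1)e^{-k/64}.$$

If no event $\mathcal B_l$ occurs, then the output is blind for some leaf, and so it satisfies $u\le D_m$. □

## 5. Lower Bound for Gradient-Only Algorithms

**Theorem 5.1.** There are absolute constants $C,c_0>0$ with the following property. Let $M\ge C$ and $C\log^3M\le n\le\kappa^2$. Consider a randomized gradient-only algorithm, with $x_{\rm init}=0$, that makes at most

$$N\le c_0\,\frac{M\sqrt n\,\kappa}{\log^{5/2}(Mn)}$$

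calls. Then there are an $L$-Lipschitz function $f:R^n\to R$ with $f(0)-\inf f\le\Delta$ and an oracle for $f$ such that the output is $(\delta,\epsilon)$-stationary with probability less than $1/2$.

After scaling, the function of Section 4 may have a Lipschitz constant much smaller than $L$. We use the difference to conceal its gradient on a small set.

Let $F:R^n\to R$ be $\ell$-Lipschitz and independent of the last coordinate $x_n$, and let $g_F$ be an oracle for it. Let $e_n$ be the last coordinate vector, and assume that

$$q=\frac{\ell+4\epsilon}{L-3\epsilon}\in(0,1).$$

Call a point $z$ *steep* if, for some $e$ with $\|e\|\le1$, we have $\partial_eF\ge5\epsilon$ almost everywhere in the ball of radius $2\delta$ about $z$. The *erasing oracle* answers a new query $x$ with

$$3\epsilon e_n+(\chi/q)\big(g_F(x)-3\epsilon e_n\big),\tag{12}$$

where $\chi$ is a fresh Bernoulli variable with mean $q$. A repeated query receives its previous answer.

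**Lemma 5.1.** For every gradient-only algorithm with at most $N$ calls, there is a random function $f$, with an oracle, that is independent of the seed and has the following properties.

(i) The function $f$ is $L$-Lipschitz, and $0\le f-F\le\delta\epsilon$.

(ii) No steep point is $(\delta,\epsilon)$-stationary for $f$.

(iii) The laws of the output on $f$ and under the erasing oracle differ by at most $1/8$ in total variation.

**Proof.** Let $\vartheta,\sigma,\omega$ be small positive numbers, to be chosen in this order. Let $\psi$ be the continuous function with $\psi(0)=0$ whose slope is $1/q$ on the intervals $(i\omega,(i+q)\omega)$, for integer $i$, and zero elsewhere. Then $0\le\psi(s)-s\le\omega$.

Partition $R^n$ by a grid of cubes of side $\sigma$ with a uniformly random shift. Give each cube $\Omega$ an independent number $\upsilon_\Omega$, uniform in $[0,1]$. Define

$$\zeta(x)=\omega\,\upsilon_\Omega\min\Big\{1,\ \frac{2\operatorname{dist}(x,\partial\Omega)}{\vartheta\sigma}\Big\},\qquad x\in\Omega .$$

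This function is constant on the *core* of $\Omega$, the concentric open cube of side $(1-\vartheta)\sigma$. Take $\omega\le\min\{\epsilon\vartheta\sigma,\delta\epsilon\}/2$, so that $\zeta$ is $\epsilon$-Lipschitz. Put

$$f(x)=3\epsilon x_n+\psi\big(F(x)-3\epsilon x_n+\zeta(x)\big).$$

Its Lipschitz constant is at most $3\epsilon+(\ell+4\epsilon)/q=L$, and $0\le f-F\le2\omega$. This proves (i).

Let $z$ be steep. We may take $e$ orthogonal to $e_n$. Along $\tilde e=e+e_n$, in the ball of radius $2\delta$ about $z$, the argument of $\psi$ grows at a rate of at least $(5-3-\sqrt2)\epsilon>0$. Since $\psi$ is nondecreasing, $f$ grows there at a rate of at least $3\epsilon$. Thus every convex combination $\bar g$ of subgradients taken within distance $\delta$ of $z$ satisfies $\langle\bar g,\tilde e\rangle\ge3\epsilon$. Hence $\|\bar g\|\ge3\epsilon/\sqrt2>\epsilon$, which proves (ii).

Suppose that $x$ lies in a core and that the argument of $\psi$ is not a breakpoint. Near $x$, the function $f$ is then an affine function of $F$ and $x_n$. At such points, let the oracle return (12) with $\chi=q\psi'\in\{0,1\}$. At other points, let it return $\nabla f$ if this exists, and the subgradient of least norm otherwise.

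Fix the seed. Let $X$ be the set of points that the algorithm can query under the erasing oracle. It has at most $2^N$ elements and does not depend on $\vartheta,\sigma,\omega$. Choose $\vartheta$ with $2^Nn\vartheta\le1/16$. Then, with probability at least $15/16$, all points of $X$ lie in cores. Next, choose $\sigma$ so small that, for a set of seeds of probability at least $15/16$, distinct points of $X$ are more than $\sqrt n\,\sigma$ apart.

When both events occur, the points of $X$ lie in the cores of distinct cubes. Given the seed and the shift, the arguments of $\psi$ at these points are independent and uniform modulo $\omega$. The corresponding values of $\chi$ are therefore independent Bernoulli variables with mean $q$. This proves (iii). □

**Proof of Theorem 5.1.** Suppose that $(m+1)k<n$ and $k\ge m^2$. Let $\bar x$ consist of the first $(m+1)k$ coordinates of $x$, and put

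$$F(x)=2000\,\epsilon\,\frac{2\delta}\varrho\,\Phi\Big(\frac{\varrho\,\bar x}{2\delta}\Big),$$

with the oracle induced by $g_\Phi$. By (11) and Lemma 4.1(iv), there are absolute constants $C_1,C_2\ge1$ such that

$$F(0)-\inf F+\delta\epsilon\le C_1m2^m\delta\epsilon\tag{13}$$

and $F$ is $\ell$-Lipschitz with $\ell=C_2\epsilon\sqrt k$.

Suppose that $u\le D_m$ at the point $\varrho\bar z/(2\delta)$. By Lemma 4.1(iv), $\Phi=r_m/50-u$ in the ball of radius $\varrho$ about this point. With $e$ from Lemma 4.2, the derivative of $F$ along $-e/2$ is then at least $2000\epsilon/400=5\epsilon$ almost everywhere in the ball of radius $2\delta$ about $z$. Thus $z$ is steep.

Let $m$ be the largest integer with $C_1m2^m\le M$, and let $k=\lfloor c_1n/m\rfloor$. Choose the absolute constant $c_1$ small, and then choose $C$ large. Since $m\le\log_2M$ and $C\log^3M\le n\le\kappa^2$, we obtain

$$m\ge1,\qquad(m+1)k<n,\qquad k\ge m^2,\qquad J\ge1,\qquad 2^m(m+1)e^{-k/64}\le1/8,\qquad 0<q<1 .$$

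Moreover,

$$2^m=\Omega(M/m),\qquad J=\Omega\big(k/\log(Mn)\big),\qquad q=O(\sqrt k/\kappa).$$

Therefore,

$$\frac{2^mJ}{8q}=\Omega\Big(\frac{M\sqrt n\,\kappa}{m^{3/2}\log(Mn)}\Big).$$

For sufficiently small $c_0$, it follows that $qN\le2^mJ/8$.

Draw the vectors of the tree at random, and run the algorithm with the erasing oracle. This run can be simulated with a call to $g_\Phi$ only when $\chi=1$. By Markov's inequality, it needs $2^mJ$ or more such calls with probability at most $1/8$. Apply Lemma 4.3 to the simulation, interrupted before call number $2^mJ$. It follows that the output fails to be steep with probability at most $1/4$.

For each of the finitely many functions $F$, take the random function $f$ from Lemma 5.1. By (13) and Lemma 5.1(i), every realization is $L$-Lipschitz and satisfies $f(0)-\inf f\le\Delta$. By Lemma 5.1(ii)–(iii), the average probability of a $(\delta,\epsilon)$-stationary output is at most $3/8$. Some realization therefore has the required property. □

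If Algorithm 3.1 is interrupted after $2(288M+2)T$ calls, it succeeds with probability at least $1/2$. Consequently, under the assumptions of Theorem 5.1, the number of calls that a gradient-only algorithm needs to succeed with probability $1/2$ is

$$\tilde\Theta\Big(\frac{\sqrt n\,\Delta L}{\delta\epsilon^2}\Big).$$

We have not determined the complexity in dimensions below $C\log^3M$, or when function values are also available. The upper bound of Theorem 3.1 remains valid in both cases, as long as $n\le\kappa^2$.
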